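# The Price of Forgetting the Arrow: Sharp Limits on Disentanglement by Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MMCL) adds two retrieval losses, one for each direction, and so ignores which modality causes the other. Liu et al. (2026) argue that it recovers latent coupled variables on hyperspheres and convex bodies, and thereby disentangles independent factors. We show how far such guarantees can be extended, through obstructions that hold at every stationary point and for every data distribution. On the hypersphere, exact linear recovery under isotropic noise is possible for only one marginal density, the uniform one, on which independent component analysis (ICA) has nothing to find. On convex bodies, an embedding with $D\ge3$ coordinates splits into at most $\lceil D/2\rceil$ independent continuous factors, and this is sharp for even $D$. In particular, the claimed recovery up to permutation and scaling fails on every box of dimension at least two, at every positive noise level. A one-directional loss that retrieves causes from effects escapes both limits. Finally, the $D-1$ factors that the geometry of the sphere allows are never all linearly exposed once $D\ge7$.

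## 1 Introduction

CLIP (Radford et al., 2021) trains two encoders so that images retrieve their captions and captions retrieve their images. To explain what it learns, Liu et al. (2026) propose a latent partial causal model, in which two latent vectors are joined by an undirected edge. They state that MMCL recovers these vectors up to an orthogonal map on a hypersphere (their Corollary 1), and up to permutation and scaling on a convex body (their Corollary 2). On this basis they apply ICA, or principal component analysis (PCA) followed by ICA, to CLIP embeddings.

Their distributional assumptions are restrictive, so it is natural to try to weaken them. Existing results on the two-sided loss do not say whether this is possible. They concern Gaussian data (Baptista et al., 2025; Gulati et al., 2026) or the question of which joint laws a model can represent (Stuart and Wolf, 2026). A model that cannot represent the data could still have the true latents as its best fit. *We therefore study the stationary points themselves, without assuming that the model fits the data.* See Appendix A for related work. Our contributions are as follows.

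- *Rigidity on the hypersphere (Sec. 4.1).* If a stationary embedding has a density and its cross-modal regression is polynomial, then both embeddings are uniform. Hence the hypersphere guarantee extends to no other marginal density.
- *A sharp factor of two on convex bodies (Sec. 4.2).* Independent continuous factors need two embedding coordinates each, with at most one exception when there are three or more factors. This refutes the convex-body guarantee. On the Laplace cube, we also determine the excess loss of factor-wise encoders at every width between $M$ and $2M$, up to an absolute constant.
- *A limit for PCA followed by ICA (Sec. 5).* For $D\ge7$, the largest number of factors that a stationary cosine embedding can expose linearly lies between $D-4$ and $D-2$.

In summary, the first two limits come from using both retrieval directions at once. For each, we give a causal model in which the loss that retrieves causes from effects overcomes it.

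## 2 Setting: The Generative Model and the Two-Sided Loss

**Generative model.** In the model of Liu et al., an image $x$ and a text $t$ are invertible functions of $(z_x,m_x)$ and $(z_t,m_t)$. The coupled pair $(z_x,z_t)$ and the modality-specific variables $m_x,m_t$ are mutually independent. There are two parameterizations.

- *Hypersphere model:* $z_x$ is uniform on the unit sphere, and $p(z_t\mid z_x)\propto e^{kz_x\cdot z_t}$ with $k>0$. This is the von Mises–Fisher (vMF) law.
- *Convex-body model:* $z_x$ is uniform on a convex body in $\mathbb R^M$, and $p(z_t\mid z_x)\propto e^{-\delta(z_x,z_t)/\lambda}$ on that body.

Their definition of disentanglement requires independent latent coordinates, which makes the body a box. By the *box model* we mean this case with $\delta=\|z_x-z_t\|_\alpha^\alpha$ and $\alpha\ge1$. The pairs $(z_{x,i},z_{t,i})$ are then independent. Their Laplace model is $\alpha=1$.

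**Loss.** Let $U=f_x(x)$ and $V=f_t(t)$ be bounded embeddings in $\mathbb R^D$. We call $D$ the *width* and each pair $(U_j,V_j)$ a *neuron*. On the sphere $\mathbb S^{D-1}$, with $D\ge2$, we use $d(u,v)=-\beta\,u\cdot v$ with $\beta>0$. On convex bodies we use $d(u,v)=\|u-v\|_\alpha^\alpha$. In the latter case the learnable temperature is absorbed into the scale of the encoders, so confining the outputs to a given convex body is no restriction.

Put $Z(u)=\mathbb E e^{-d(u,V)}$ and $\tilde Z(v)=\mathbb E e^{-d(U,v)}$, and define

$$\mathcal L_w=\mathbb E\,d(U,V)+w\,\mathbb E\log Z(U)+(1-w)\,\mathbb E\log\tilde Z(V).\tag{1}$$

The large-batch MMCL loss in Theorem 3.1 of Liu et al. is $2\mathcal L_{1/2}$. We call the loss *two-sided* if $0<w<1$. The loss $\mathcal L_0$ only retrieves images from texts.

Let $P$ be the law of $(x,t)$. Let $Q_x$ and $Q_t$ have densities $e^{-d}/Z(U)$ and $e^{-d}/\tilde Z(V)$ with respect to the product of its marginals. If the mutual information $I=I(x;t)$ is finite, then

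$$\mathcal L_w+I=w\,\mathrm{KL}(P\|Q_x)+(1-w)\,\mathrm{KL}(P\|Q_t)\ge0.\tag{2}$$

**Stationarity.** Replace $U$ by $U+\varepsilon\xi(U)$, or $V$ by $V+\varepsilon\xi(V)$, where $\xi$ is a smooth vector field. On the sphere, renormalize afterwards. The pair is *stationary* if no such change gives $\mathcal L_w$ a nonzero derivative at $\varepsilon=0$. Every local or global minimizer is stationary.

## 3 A First Look: The Role of Retrieval Rates

Define the *retrieval rate* of a point $u$ by

$$W(u)=\mathbb E\big[e^{-d(u,V)}/\tilde Z(V)\big].$$

It measures how often texts retrieve an image embedded at $u$, and $\mathbb EW(U)=1$. Texts have an analogous retrieval rate.

Call a neuron *continuous* if $U_j$ and $V_j$ have no atoms. When $\alpha=1$, we also require $U_j\ne V_j$ almost surely.

**Lemma 1 (First variation).** *Let $\Phi=w\log Z+(1-w)W$ and*

$$G(u)=\mathbb E[\nabla_ud(U,V)\mid U=u]+\nabla\Phi(u).$$

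*At a stationary pair on convex bodies, $G_j(U)=0$ almost surely for every continuous neuron $j$. At a stationary pair on the sphere, the tangential part of $G(U)$ vanishes almost surely.*

The proof is in Appendix B.

**Why two directions conflict.** One direction contributes a logarithm to $\Phi$ and the other does not. For independent factors, $\log Z$ is a sum over the factors while $W$ is a product, so the gradient on one factor depends on all the others. On the sphere, $W$ extends to an entire function, while $\log Z$ is singular at each complex zero of $Z$. We now turn these two mismatches into theorems.

## 4 From Retrieval Rates to Limits on Identifiability

### 4.1 Limits on the Hypersphere

**Theorem 1 (Polynomial regression forces uniformity).** *Let the data distribution be arbitrary, and let $(U,V)$ be stationary for a two-sided loss on $\mathbb S^{D-1}$. If $U$ has a density and $\mathbb E[V\mid U]$ is a polynomial in $U$, then $U$ and $V$ are both uniform.*

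**Corollary 1.** *Let $z_x$ have any density on $\mathbb S^{D-1}$, and let $p(z_t\mid z_x)$ depend only on $z_x\cdot z_t$.*

1. *Suppose $U=Az_x+c$ and $V=A'z_t+c'$, with $A$ invertible, are stationary for a two-sided loss at some temperature. Then $z_x$ is uniform.*
2. *If the conditional is vMF, then for every marginal density the global minimizers of $\mathcal L_0$ are exactly $U=Az_x$, $V=Az_t$, $\beta=k$, with $A$ orthogonal.*

Both proofs are in Appendix C. Part 2 follows the standard density-ratio argument and is included for comparison.

**Consequence for ICA.** Liu et al. propose to remove the orthogonal ambiguity by ICA. However, a uniform point on the sphere has no two independent nonzero linear readouts $a\cdot U$ and $b\cdot U$. Their joint support would contain both points $(|a|,\pm|b|)$, whereas only one unit vector satisfies $a\cdot u=|a|$. Throughout this class of models, exact linear recovery by MMCL and the independence assumption of ICA therefore exclude each other.

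### 4.2 Limits on Convex Bodies

We say that $(U,V)$ has *$M$ independent blocks* if the neurons can be partitioned into $M$ sets $B$, each containing a continuous neuron, such that the pairs $(U_B,V_B)$ are mutually independent. This holds whenever independent continuous factor pairs are encoded by separate groups of continuous neurons.

**Theorem 2 (Two neurons per factor).** *Let the data distribution and $\alpha\ge1$ be arbitrary. Let $(U,V)$ be stationary for a two-sided loss and have $M$ independent blocks.*

1. *If $M\ge3$, at most one block is a single neuron. Hence $M\le\lceil D/2\rceil$ whenever $D\ge3$.*
2. *If $M\ge2$ and $U,V$ have the same support, no block is a single neuron.*

**Corollary 2.** *Consider the box model with $M\ge2$ and any $\lambda>0$. Let $h$ permute the coordinates and apply a bounded measurable injection to each. Then $U=h(z_x)$, $V=h(z_t)$ is not stationary for any two-sided loss. If $M\ge3$, no global minimizer has the form $U=h(z_x)$, $V=h'(z_t)$ for two such maps.*

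**Relation to the original guarantee.** Corollary 2 of Liu et al. asserts that MMCL yields $h(z)=Pz+c$, with $P$ a scaled permutation. Our corollary shows that a smooth perturbation always improves such a pair. Their proof takes the model conditional to equal the true one at the optimum. It also uses a uniform law for $z_t$, which their Lemma 3 provides only as $\lambda\to0$. Theorem 2 shows that, for $M\ge3$, no other choice of independent factor pairs with joint densities repairs the statement.

The factor of two is sharp, and it requires both directions.

**Proposition 1 (Sharpness).**

1. *For every $\alpha\ge1$ and $M$, some data distribution has a global minimizer of width $2M$ with $M$ independent blocks, simultaneously for all $w$.*
2. *Let $\alpha=1$, and let $z_x$ have any product density on $[0,1]^D$. There is a conditional $p(z_t\mid z_x)$ for which $U=z_x$, $V=z_t$ globally minimizes $\mathcal L_0$ and has $D$ independent blocks.*

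The next result is quantitative and assumes neither stationarity nor continuity. Call a pair *factor-wise* if, for each neuron $j$, there is an index $i$ such that $U_j$ is a function of $z_{x,i}$ and $V_j$ is a function of $z_{t,i}$.

**Theorem 3 (The price of disentanglement).** *Consider the box model on $[0,1]^M$ with $\alpha=1$ and $\lambda\le1/2$. Write $\mathcal E=\mathcal L_{1/2}+I$. There is an absolute constant $c>0$ such that, for $M\le D\le2M$,*

$$c\,\lambda\,(2M-D)\ \le\ \inf_{\text{factor-wise}}\mathcal E\ \le\ 2\lambda\,(2M-D).$$

*Over all encoders, the infimum is $0$ for $D>M$ and at most $1+\log(1/\lambda)$ for $D=M$.*

Thus, at the width $D=M$ used by Liu et al. and at fixed $\lambda$, every factor-wise pair is suboptimal by $\Omega(M)$ nats. The proofs for this subsection are in Appendix D.

## 5 From Limits to Practice: PCA and ICA on CLIP Models

Liu et al. observe that $\mathbb S^{D-1}$ leaves room for at most $D-1$ independent variables. They also suggest that CLIP places a convex body on a small patch of the sphere, from which PCA and ICA can extract the factors. Both steps are affine, which motivates the following definition.

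A pair $(U,V)$ *exposes $m$ factors* if there are vectors $a_1,\dots,a_m$ and $b_1,\dots,b_m$ such that:

- the variables $a_i\cdot U$ are independent and have densities;
- the variables $b_i\cdot V$ are independent and have densities;
- each $\mathbb E[b_i\cdot V\mid U]$ is a function of $a_i\cdot U$.

In the box model, these conditions hold whenever affine post-processing returns $m$ of the latent coordinates in both modalities.

**Theorem 4 (The geometric bound is never attained).** *Let $D\ge7$. For every data distribution, no stationary pair of a two-sided loss on $\mathbb S^{D-1}$ exposes $D-1$ factors. In the box model with $\alpha=2$ and $M=D-4$, some global minimizer exposes $D-4$ factors.*

The proof is in Appendix E.

**Remark 1.** Exact linear unmixing is therefore compatible with CLIP, but only if the embedding has spare directions beyond the one used for normalization. In our construction these directions mix all the factors, and the post-processing must discard them.

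## 6 Conclusion and Discussions

The two-sided loss limits exact identifiability in ways that no choice of data removes. It confines linear recovery under isotropic noise to the uniform density, and it halves the number of independent factors that an embedding can carry in separate neurons. When the causal direction is known, retrieving causes from effects can avoid both limits.

Our results concern exact recovery for the large-batch loss. They are compatible with good approximate recovery, as in the simulations of Liu et al.; indeed, the cost per factor in Theorem 3 is only of order $\lambda$. We do not treat finite batches, or the non-separable distances $\|u-v\|_\alpha$ with $\alpha>1$. We also leave open whether $D-2$ or $D-3$ factors can be exposed.

# Appendix

## A Related Work

**Identifiability.** Zimmermann et al. (2021) prove recovery on spheres and convex bodies for a shared encoder and a one-directional loss with uniform negatives. Matthes et al. (2023) allow non-uniform marginals by adding learned scalar offsets to the similarity. They note that omitting the offsets makes an implicit assumption about the data. Our results contradict neither work, and show that the unmodified two-sided loss admits no comparable extension.

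Zaliaduonis et al. (2026) show that orthogonal recovery can be suboptimal when positive pairs have restricted support. Corollary 1 includes conditionals with full support. Locatello et al. (2019) show that unpaired data do not determine the factors. Our obstruction instead lies in the objective.

**The two-sided loss.** Baptista et al. (2025) develop the formulation (2), including its one-sided versions, and analyze the Gaussian case. Gulati et al. (2026) represent the optimal score for $K$ Gaussian factors as a dot product in $K+2$ dimensions. Stuart and Wolf (2026) prove universal approximation when the width may grow. Cai et al. (2026) relate the two directions to the gap between modalities. Our necessary conditions apply to arbitrary data and arbitrary bounded encoders.

**Borrowed ideas.** The retrieval rate is a soft version of hubness (Radovanović et al., 2010). It is also the marginal left after one balancing step (L. Liu et al., 2024). Our constructions store the offsets of Matthes et al. in extra coordinates, as do Gulati et al.; such padding is familiar from Shrivastava and Li (2014). Lemma 3 was suggested by the endpoint atoms in the weight measure of an interval (Willerton, 2014). The use of zero-free entire functions follows the classical proof of Cramér's decomposition theorem.

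## B The Proof of Lemma 1

On convex bodies, take $\xi$ parallel to the $j$-th axis. On the sphere, take $\xi$ tangent. The function $d$ is Lipschitz on bounded sets. It is almost surely differentiable along $\xi$, under both the joint law and the product law. By dominated convergence, the three expectations in (1) have derivatives

$$\mathbb E[\xi(U)\cdot\nabla_ud(U,V)],\qquad \mathbb E[\xi(U)\cdot\nabla\log Z(U)],\qquad \mathbb E[\xi(U)\cdot\nabla W(U)].$$

For the last one, differentiate $\log\tilde Z(V)$ and exchange the two expectations. Stationarity gives $\mathbb E[\xi(U)\cdot G(U)]=0$ for all such $\xi$, which proves the lemma. ∎

## C The Proof of the Limits on the Hypersphere

Let $\sigma$ be the uniform law, and let $\mu,\nu$ be the laws of $U,V$. Write $K\omega(u)=\int e^{\beta u\cdot v}d\omega(v)$. Then $Z=K\nu$, $\tilde Z=K\mu$ and $W=K(\nu/\tilde Z)$, and all three are real-analytic. We use two standard facts about the spaces $\mathcal H_n$ of spherical harmonics.

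- By the Funk–Hecke formula, $K$ acts on each $\mathcal H_n$ by a positive scalar. Hence $K$ commutes with rotations, is injective on distributions, and maps polynomials onto polynomials.
- Every closed $O(D)$-invariant subspace of $C(\mathbb S^{D-1})$ is the closed span of some of the $\mathcal H_n$.

**Lemma 2.** *Let $F_1,F_2,\Gamma$ be entire, $2\pi$-periodic and real on $\mathbb R$. Suppose that $F_1,F_2>0$ on $\mathbb R$, that $F_1=e^\Gamma F_2$, and that $\log|F_i(\theta)|\le Ce^{\rho|\operatorname{Im}\theta|}$. Then $\Gamma$ is a trigonometric polynomial of degree at most $\rho$.*

*Proof.* The mean of $\log|F_i|$ over a period at height $y$ is convex in $y$, by subharmonicity. It is also even, so it is at least its value at $y=0$. Together with the upper bound, this shows that the mean of $\big|\log|F_i|\big|$ is $O(e^{\rho|y|})$. The same then holds for $|\operatorname{Re}\Gamma|$.

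Write $\Gamma=\sum c_ne^{in\theta}$. The $n$-th Fourier coefficient of $\operatorname{Re}\Gamma(\cdot+iy)$ is $c_n\cosh(ny)$. Letting $y\to\infty$ gives $c_n=0$ for $|n|>\rho$. ∎

### C.1 The Proof of Theorem 1

**Proof sketch.** Stationarity forces $Z$ to have no complex zeros, and this makes $W$ a polynomial. That in turn slows the growth of $Z$ enough to make it constant.

**Step I: $W$ is a polynomial.** Let $\mathbb E[V\mid U=u]=m(u)$ have degree at most $r$. By Lemma 1, $\nabla\Phi$ and $\beta m$ have equal tangential parts on a set of positive $\sigma$-measure. By analyticity they do so everywhere.

On a great circle $u(\theta)=e\cos\theta+e'\sin\theta$, we thus have $\frac{d}{d\theta}\Phi(u)=\beta\,m(u)\cdot u'$. So $\Phi(u(\theta))$ is a trigonometric polynomial of degree at most $r+1$. The functions $Z(u(\theta))$ and $W(u(\theta))$ are entire, and

$$Z=e^\Gamma,\qquad\Gamma=\big(\Phi-(1-w)W\big)/w,\qquad\log|Z|\le\beta e^{|\operatorname{Im}\theta|}.\tag{3}$$

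Lemma 2, with $F_2=1$, shows that $\Gamma$ has degree at most $1$. Since $w<1$, the function $W$ has degree at most $r+1$ on every great circle.

The continuous functions with this property form a closed invariant subspace. It contains no $\mathcal H_n$ with $n>r+1$, because it does not contain $\operatorname{Re}(u_1+iu_2)^n$. Hence $W$ is a polynomial. Inverting $K$ gives a polynomial $\ell$ with

$$\nu=\ell\,\tilde Z\,\sigma.\tag{4}$$

**Step II: $V$ is uniform.** For $y\in\mathbb C^D$, let $\Omega(y)=\int e^{\beta y\cdot v}d\sigma(v)$, where the dot product is bilinear. Then $\Omega(y)=\psi(y\cdot y)$, where $\psi(s)=\sum c_ns^n$ and $0\le c_n\le\beta^{2n}/(2n)!$. Hence $\psi$ is $O(e^{\beta\sqrt{|s|}})$, and by Cauchy's estimates so is each of its derivatives. By (4),

$$Z(u)=\mathbb E\big[(\ell(\nabla/\beta)\Omega)(u+U)\big].$$

The integrand is a finite sum of terms, each a polynomial in $y=u+U$ times a derivative of $\psi$ at $y\cdot y$. On a complexified great circle,

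$$y\cdot y=2+2\,u(\theta)\cdot U=O(e^{|\operatorname{Im}\theta|}).$$

Therefore $\log|Z|\le Ce^{|\operatorname{Im}\theta|/2}$. Lemma 2, with $\rho=1/2$, now shows that $\Gamma$ in (3) is constant. So $Z$ is constant on the sphere, and $\nu=\sigma$ by injectivity of $K$.

**Step III: $U$ is uniform.** Now (4) reads $\ell\tilde Z=1$. On each great circle, $\ell$ is therefore a real trigonometric polynomial without complex zeros, and hence a constant. So $\tilde Z=K\mu$ is constant, and $\mu=\sigma$. ∎

### C.2 The Proof of Corollary 1

Suppose that $A$ is invertible and $|Az+c|=1$ on a set of positive $\sigma$-measure. By analyticity this holds on the whole sphere. Comparing $z$ with $-z$ gives $c=0$, and so $A$ is orthogonal.

For part 1, isotropy gives $\mathbb E[z_t\mid z_x]=\kappa z_x$ for a constant $\kappa$. Hence $U$ has a density and $\mathbb E[V\mid U]=\kappa A'A^{\top}U+c'$. Theorem 1 applies.

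For part 2, equation (2) shows that $\mathcal L_0=-I$ exactly when

$$\beta\,U\cdot V=k\,z_x\cdot z_t+\gamma(t)$$

for some function $\gamma$, almost surely under the product law. The stated encoders satisfy this identity, so every global minimizer does.

Conversely, choose $D$ texts with linearly independent $z_t$ for which the identity holds for almost every $x$. This gives $z_x=LU+c_0$ for a matrix $L$. It is invertible, because $z_x$ does not lie in a hyperplane. By the first paragraph, $U=Az_x$ with $A$ orthogonal. Substituting gives $\beta A^\top V=kz_t$, so $\beta=k$ and $V=Az_t$. ∎

## D The Proof of the Limits on Convex Bodies

### D.1 The Proof of Theorem 2

Define $Z_B,\tilde Z_B,W_B$ from the pair $(U_B,V_B)$ alone. Call a block *steep on the image side* if $\partial_jW_B(U_B)\ne0$ with positive probability, for some continuous neuron $j\in B$. Call it *flat on the image side* if $W_B(U_B)=1$ almost surely. Define both notions on the text side by exchanging the modalities.

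**Lemma 3.** *Every block is steep on at least one side. If the block is a single neuron, this side can be chosen so that the block is not flat there. If $U$ and $V$ have the same support, the image side can always be chosen.*

*Proof.* Let $j\in B$ be continuous, and let $r$ be the largest point in the union of the supports of $U_j$ and $V_j$. Choose a side whose support contains $r$, say the image side. With $\rho(s)=|s|^\alpha$,

$$\partial_jW_B(u)=-\mathbb E\big[\rho'(u_j-V_j)\,e^{-d(u,V_B)}/\tilde Z_B(V_B)\big].$$

On the supports, the factor $e^{-d}/\tilde Z_B$ lies between two positive constants.

Since $V_j<r$ almost surely, there is $\eta>0$ with $\Pr(V_j\le r-2\eta)>0$. For $u_j\ge r-\eta$, this event contributes at most a fixed negative amount. Positive contributions come only from $V_j>u_j$, an event whose probability tends to $0$ as $u_j\uparrow r$. Hence $\partial_jW_B<0$ whenever $u_j$ lies in some interval $(r-\eta',r]$. This interval has positive probability under $U_j$, so the block is steep.

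For a single neuron, $W_B$ is strictly decreasing on that interval. Since $U_j$ has no atoms, $W_B(U_j)$ is not almost surely constant. ∎

**Step I: a steep block makes all other blocks flat.** Independence gives $Z=\prod Z_B$ and $W=\prod W_B$. For a continuous neuron $j\in B$, it follows that

$$G_j(U)=H(U_B)+(1-w)\,\partial_jW_B(U_B)\prod_{B'\ne B}W_{B'}(U_{B'})$$

for some function $H$. Each $W_{B'}(U_{B'})$ has mean $1$. Taking the conditional variance given $U_B$ yields

$$\mathbb E\,G_j^2\ \ge\ (1-w)^2\;\mathbb E(\partial_jW_B)^2\;\Big(\prod_{B'\ne B}\mathbb E\,W_{B'}^2-1\Big).\tag{5}$$

By Lemma 1, the left side is zero. So if $B$ is steep on the image side, every other block is flat there. The text side is the same, with $w$ in place of $1-w$.

**Step II: counting.** Assign each block the side given by Lemma 3. By Step I, a single-neuron block shares its side with no other block. Two such blocks would occupy both sides and force $M=2$. For $M\ge3$ we therefore have $D\ge2M-1$, which gives part 1. In part 2, all blocks can be assigned the image side, so none is a single neuron. ∎

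Inequality (5) does not use stationarity. For $M$ independent copies of one continuous neuron, it shows that the gradient norm on one side grows exponentially in $M$.

### D.2 The Proof of Corollary 2

The pairs $(z_{x,i},z_{t,i})$ are independent and have positive densities on squares. So $U=h(z_x)$ and $V=h(z_t)$ have the same support and $M$ independent single-neuron blocks. Part 2 of Theorem 2 gives the first claim.

If $h$ and $h'$ use the same permutation, part 1 gives the second claim. Otherwise some $U_j$ is independent of $V_j$. Both $U$ and $V$ have independent coordinates, so (1) is a sum over the neurons. By strict Jensen's inequality, neuron $j$ contributes a positive amount. Setting it to zero in both encoders lowers the loss. ∎

### D.3 The Proof of Proposition 1

**Part 1.** For $\eta\in\mathbb R$ and $A$ near the constant $1$ in $C[0,1]$, put

$$F(\eta,A)(s)=\int_0^1\exp\big(-\eta|s-s'|^\alpha-(A(s)+A(s'))^\alpha\big)\,ds'.$$

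This is a $C^1$ map into $C[0,1]$, and $F(0,1)$ is the constant $c_0=e^{-2^\alpha}$. Its derivative in $A$ at $(0,1)$ is $g\mapsto-\alpha2^{\alpha-1}c_0\,(g+\int g)$, which is invertible. By the implicit function theorem, for small $\eta>0$ there is $A>0$ with $F(\eta,A)=c_0$.

The integrand divided by $c_0$ is then a symmetric density on $[0,1]^2$ with uniform marginals. Draw $M$ independent factor pairs $(s,s')$ from it, and encode each by

$$U_B=(\eta^{1/\alpha}s,\ A(s)),\qquad V_B=(\eta^{1/\alpha}s',\ -A(s')).$$

Then $Q_x=Q_t=P$, so the pair is a global minimizer by (2).

**Part 2.** Let $g=1$ on $[0,1]$ and $g=(1-e^{-1})^{-1}$ on the rest of $[-1,2]$. Direct integration gives $\int_{-1}^2g(s')e^{-|s-s'|}ds'=2$ for every $s\in[0,1]$. Take

$$p(z_t\mid z_x)=e^{-\|z_x-z_t\|_1}\prod_i\tfrac12g(z_{t,i}).$$

By Bayes' rule, $p(z_x\mid z_t)\propto p(z_x)e^{-\|z_x-z_t\|_1}$. Thus $Q_t=P$ for $U=z_x$ and $V=z_t$, and (2) applies. ∎

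### D.4 The Proof of Theorem 3

Rescale each factor to $[0,R]$, where $R=1/\lambda\ge2$. A factor pair $(s,t)$ then has density $e^{-|s-t|}/(R\,C(s))$, where

$$C(s)=2-e^{-s}-e^{-(R-s)}\in[1-e^{-R},\,2].$$

Put $a=\log C$, and let $e^{b(t)}/R$ be the density of $t$. The logarithm of the joint density divided by the product of its marginals is

$$-|s-t|-a(s)-b(t)+\log R.\tag{6}$$

Its mean is the mutual information $I_1$ of one factor. Also $\mathbb E\,b(t)\ge0$, since this is a KL divergence. For a factor-wise pair, $\mathcal E$ is a sum of nonnegative terms, one for each factor.

**Step I: upper bounds.** Any $n$ factors can be encoded with zero excess loss by $n+1$ neurons. Use the neurons $(s_i,t_i)$, together with

$$\Big(L+\sum_i a(s_i),\ -L-\sum_i b(t_i)\Big)$$

for a large constant $L$. Then $-d$ equals the sum of the terms (6) up to a constant, so both divergences in (2) vanish. Taking $n=M$ handles unrestricted encoders with $D>M$. Taking $n=M-1$ gives, at $D=M$,

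$$\mathcal E=I_1\le\log R-\log(1-e^{-R})\le1+\log R.$$

Next consider the single neuron $(s,t)$. Here $\tilde Z=C/R\le2/R$, and Jensen's inequality gives $\mathbb E\log Z\le\log\mathbb E\tilde Z\le\log(2/R)$. By (6), its excess loss is at most

$$\mathbb E\log\frac2{C(s)}\le\frac{\mathbb E[2-C(s)]}{1-e^{-R}}=\frac2R.$$

Give two neurons to each of $D-M$ factors and one to each of the other $2M-D$. This proves the factor-wise upper bound.

**Step II: lower bound.** At least $M-D/2$ factors receive at most one neuron. It suffices to show that any single neuron $(u(s),v(t))$, possibly constant, has excess loss $\Omega(1/R)$. For this neuron,

$$y(s,t):=\log\frac{dQ_t}{dP}=|s-t|+a(s)-|u(s)-v(t)|+\gamma(t)$$

for some function $\gamma$, and $\mathrm{KL}(P\|Q_t)=\mathbb E[e^y-1-y]$. The density of $P$ is at least $1/(2eR)$ on $[0,1]^2$. So it is enough to show that $|y|>\eta:=1/500$ on a subset of $[0,1]^2$ of area at least $1/36$.

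Suppose not. Then there are $t_0\in[0,1/3]$ and $t_1\in[2/3,1]$ such that each set $\{s\in[0,1]:|y(s,t_l)|>\eta\}$ has length less than $1/12$. The points of $[1/3,2/3]$ outside both sets have total length greater than $1/6$.

Split these points into four classes according to the signs $\epsilon_l\in\{\pm1\}$ of $u(s)-v(t_l)$. One class contains two points at distance $\Delta s>1/24$. The increments between these points satisfy

$$|\Delta s+\Delta a-\epsilon_0\Delta u|\le2\eta,\qquad|-\Delta s+\Delta a-\epsilon_1\Delta u|\le2\eta.$$

If $\epsilon_0=\epsilon_1$, then $\Delta s\le2\eta$, which is false. Otherwise $|\Delta a|\le2\eta=1/250$. But $a'\ge(e^{-2/3}-e^{-4/3})/2>1/10$ on $[1/3,2/3]$, so $\Delta a>1/240$. This contradiction completes the proof. ∎

## E The Proof of Theorem 4

**Proof sketch.** Exposing $D-1$ factors forces a rotational symmetry on a derivative of $W$. This symmetry passes to the support of $V$, whose corners cannot accommodate it.

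We use the notation of Appendix C. Suppose that a stationary pair exposes $D-1$ factors. The $a_i$ are linearly independent, as are the $b_i$, and $U$ has a density on the sphere. Let $e$ be a unit vector orthogonal to all the $b_i$, and let $\Pi=\operatorname{span}(b_1,b_2)$. Since $D\ge7$, there is a plane $\Pi'$ orthogonal to $a_1,a_2,b_1,b_2,e$. Let $R_\theta$ and $R'_\phi$ be the rotations in $\Pi$ and $\Pi'$. They commute. Let $L$ and $L'$ denote differentiation along them.

**Step I: a symmetry of the retrieval rate.** By Lemma 1, almost surely

$$L\Phi(U)=\beta\,(\dot R_0U)\cdot\mathbb E[V\mid U].$$

The right side is a function of $a_1\cdot U$, $a_2\cdot U$, $b_1\cdot U$ and $b_2\cdot U$. It is therefore constant on the orbits of $R'$.

The identity holds on a set $E$ with $\sigma(E)>0$. By Fubini's theorem, the $R'$-orbit of almost every point of $E$ meets $E$ in a set of positive length. The analytic function $L\Phi$ is constant on each such orbit. Thus $L'L\Phi=0$ on a set of positive measure, and hence everywhere.

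It follows that $\Phi(R_\theta u)-\Phi(R_\theta R'_\phi u)$ does not depend on $\theta$. Put $F_1=Z(R_\theta u)$ and $F_2=Z(R_\theta R'_\phi u)$. Then $F_1=e^\Gamma F_2$, where

$$\Gamma=\text{const}-\tfrac{1-w}{w}\big(W(R_\theta u)-W(R_\theta R'_\phi u)\big).$$

By Lemma 2 with $\rho=1$, the difference in parentheses has degree at most $1$ in $\theta$. So $(L^3+L)W$ is invariant under $R'$. Put $\omega=\nu/\tilde Z$, so that $W=K\omega$. Since $K$ is injective and commutes with rotations, the distribution $T=(L^3+L)\omega$ is also invariant under $R'$.

**Step II: the corners lie in the support of $T$.** Let $S$ be the common support of $\nu$ and $\omega$. By independence, its image under $v\mapsto(b_i\cdot v)_i$ is a product of infinite compact sets. The convex hull of its projection onto $\Pi$ is therefore a parallelogram. Let $p$ be a vertex of largest norm, and let $S_p$ be the set of points of $S$ that project to $p$. By strict convexity of the norm, $R_\theta p$ lies outside the parallelogram for all small $\theta\ne0$.

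Suppose that $T$ vanishes near some $v\in S_p$. Since $p\ne0$, there are local coordinates $(\theta,y)$ centered at $v$ in which $L=\partial_\theta$. In these coordinates,

$$\omega=\omega_0(y)+\omega_1(y)\cos\theta+\omega_2(y)\sin\theta$$

for some distributions $\omega_0,\omega_1,\omega_2$. For small $\theta\ne0$, the measure $\omega$ vanishes near $R_\theta v$. So all three coefficients vanish near $y=0$, which contradicts $v\in S$. Thus $S_p\subseteq\operatorname{supp}T\subseteq S$.

**Step III: contradiction.** The rotations $R'_\phi$ preserve $\operatorname{supp}T$ and the projection onto $\Pi$, so they preserve $S_p$. They also fix $e$. Hence they preserve the convex hull of the projection of $S_p$ onto $e^\perp$.

This hull is a parallelotope whose edges span $\{b_1,b_2,e\}^\perp$, a space containing $\Pi'$. It therefore has a vertex with a nonzero component in $\Pi'$. The orbit of that vertex is a whole circle of vertices, which is impossible.

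**Step IV: the construction.** In the box model with $\alpha=2$, the logarithm of the joint density divided by the product of its marginals is $\frac2\lambda z_x\cdot z_t+A(z_x)+B(z_t)$, with $A$ and $B$ bounded. For large $r$, take $\beta=r^2$ and

$$U=r^{-1}\big(\tfrac2\lambda z_x,\ A(z_x),\ 1,\ *,\ 0\big),\qquad V=r^{-1}\big(z_t,\ 1,\ B(z_t),\ 0,\ *\big),$$

where each $*$ is the nonnegative entry that makes the vector a unit vector. Then $Q_x=Q_t=P$, so the pair is a global minimizer by (2). Its first $M=D-4$ coordinates expose the factors. ∎
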